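# Learning Random Deep Generators from Few Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of recovering a generative network $f:\mathbb R^r\to\mathbb R^d$ from samples $f(x)$, where the seed $x\sim\mathcal N(0,I_r)$ is never observed. Chen, Li, Li and Zhang solved it in polynomial time for smoothed quadratic and low-rank polynomial maps with $d\gtrsim r^2$ outputs. We show that for networks with Gaussian weights and biases, neither polynomial activations nor a large output is needed.

Our main result is a polynomial-time algorithm that recovers $f$, up to a rotation of the seed, to any fixed accuracy in $L^2$. It applies to every constant depth and every non-affine activation of polynomial growth, including ReLU. The hidden widths need only be a large constant multiple of $r$, and $d=r^\gamma$ outputs suffice for any fixed $\gamma>0$.

The same algorithm learns Gaussian process latent variable models. It also learns worst-case polynomial transformations of any constant degree and any rank, provided $r^\gamma$ random outputs are observed alongside them. Its sample complexity has exponent $O(1/\gamma)$, and we prove that this dependence cannot be improved in general.

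## 1 Introduction

A deep generative model feeds a Gaussian seed to a neural network and reveals only the result. A learner who wants to recover the network therefore faces a regression problem in which all the inputs have been erased.

Formally, we receive independent samples $f(x_1),\dots,f(x_n)$, where $f:\mathbb R^r\to\mathbb R^d$ is unknown and the seeds $x_i\sim\mathcal N(0,I_r)$ are hidden. The goal is to find $f$ up to a rotation of its input.

Chen, Li, Li and Zhang [CLLZ22] did this for one hidden layer with polynomial activations. They learn smoothed quadratic maps when $d=\widetilde\Omega(r^2)$, and smoothed maps of odd degree $\omega$ and constant rank $\ell$ when $d\ge r^{\Omega(\omega\ell)}$. Both algorithms need the outputs to span the whole space of forms of the given degree. This condition has no analogue for ReLU networks, which leads to our question:

> *Can a deep generator with a standard activation be recovered efficiently from its samples, and how many of its outputs must one see?*

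**The difficulty of few outputs.** When $d$ is much larger than $r$, one can hope to estimate the seed of each sample and then run a regression. When $d\ll r$, a sample constrains only a vanishing fraction of the directions of its seed. Nor is the problem well posed in the worst case: composing $f$ with any map that preserves Gaussian measure leaves the distribution of the samples unchanged [HP99].

### 1.1 Our Contributions

We answer the question for networks with random weights.

**Deep networks.** Our main result allows far fewer outputs than inputs.

**Theorem 1.1** (Informal, see Theorem 8.1). *Fix a depth, a non-affine activation of polynomial growth, and $\gamma,\varepsilon>0$. Let $f$ be a fully connected network with Gaussian weights and biases, hidden widths at least $Cr$ for a large constant $C$, and $d\ge r^\gamma$ outputs. For large $r$, one can recover $f$ up to rotation, to error $\varepsilon$, from $\mathrm{poly}(r)$ samples in time $d\cdot\mathrm{poly}(r)$.*

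**Gaussian processes and random polynomials.** The algorithm depends on the network only through its limiting kernel, so it also applies at infinite width.

**Theorem 1.2** (Informal, see Theorem 8.1). *The same guarantee holds when the outputs are independent isotropic Gaussian processes whose kernel has a linear term and a nonlinear term. For random inhomogeneous polynomial maps of any constant degree, odd or even, the error is $O(r^{-\gamma/8})$.*

**Worst-case polynomial transformations.** Randomness is needed in only a few outputs. These serve as a coordinate system in which the others can be read.

**Theorem 1.3** (Informal, see Theorem 8.2). *Every bounded-degree polynomial transformation of bounded norm can be recovered to vanishing error in polynomial time, if each sample also contains $r^\gamma$ outputs of an unknown wide random network evaluated at the same seed. No rank bound or smoothing is needed.*

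**A lower bound.** These algorithms use $r^{O(1/\gamma)}$ samples.

**Theorem 1.4** (Informal, see Theorem A.1). *For one of the Gaussian processes in Theorem 1.2, every algorithm needs $r^{\Omega(1/\gamma)}$ samples to reach error $1/10$ from $r^\gamma$ outputs.*

**What we do not prove.** Our models are random or semi-random, whereas those of [CLLZ22] are smoothed. We recover the function and not its weights. The error is any fixed constant, or a small inverse power of $r$ in the polynomial cases, and more samples do not drive it to zero. Finally, the random outputs must have a linear component. For these reasons our theorems do not contain those of [CLLZ22].

## 2 Generative Model

**Definition 2.1** (Random generator). Let $\Phi:\mathbb R^r\to\ell^2$ be a measurable feature map, possibly random. Let $g_1,\dots,g_d$ be independent standard Gaussian sequences, independent of $\Phi$. The *random generator* with features $\Phi$ has outputs $f_a(x)=\langle g_a,\Phi(x)\rangle$. Its *kernel* is $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$.

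**Definition 2.2** (Random network). Fix a depth $L$, bias scales $s_l\ge0$, and measurable activations $\sigma_l$ of polynomial growth. For widths $n_1,\dots,n_L\ge r$, set
$$\Phi^0(x)=\frac x{\sqrt r},\qquad \Phi^l(x)=\frac{\sigma_l\big(W_l\Phi^{l-1}(x)+s_lb_l\big)}{\sqrt{n_l}},\qquad \Phi=\Phi^L,$$
where all entries of $W_l$ and $b_l$ are independent standard Gaussians. Up to null sets, we assume that no activation is constant and at least one is not affine. A layer with $s_l=0$ must have a monotone activation.

Call a function *tame at a point* if it is measurable, polynomially bounded, and smooth near that point. For a family of functions, the neighborhood and the bounds must be uniform.

**Definition 2.3** (Gaussian process generator). Here $\Phi$ is deterministic and
$$K(x,x')=k\big(\|x\|^2/r,\ \|x'\|^2/r,\ \langle x,x'\rangle/r\big)$$
for a fixed function $k$. We require that $k$ be tame at $(1,1,0)$ and that $q\mapsto k(q,q,q)$ be tame at $1$. We also require $k(1,1,\rho)=\sum_m\beta_m\rho^m$ on $[-1,1]$, with all $\beta_m\ge0$, $\beta_1>0$, and $\beta_m>0$ for some $m\ge2$.

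One example is the radial basis kernel $\exp(-\|x-x'\|^2/2r)$. Another is the random polynomial map $f_a(x)=\sum_{m=1}^\omega r^{-m/2}\langle G_{a,m},x^{\otimes m}\rangle$, with $\omega\ge2$ and standard Gaussian tensors $G_{a,m}$.

**Definition 2.4** (Distance up to rotation).
$$\operatorname{dist}(f,\hat f)^2=\min_{O\in O(r)}\frac1d\sum_{a=1}^d\mathbb E_x\big(f_a(x)-\hat f_a(Ox)\big)^2 .$$

Coupling the seeds shows that the two output distributions are within $\sqrt d\,\operatorname{dist}(f,\hat f)$ in Wasserstein-2 distance. A typical sample has norm of order $\sqrt d$.

## 3 Technical Overview

**Many views from few outputs.** Let $y_F$ be a tuple of $j$ rescaled outputs, and consider its joint cumulant with the seed, $u(F)=\kappa(y_F,x)\in\mathbb R^r$. If $f_a(x)=\langle w_a,x\rangle+x^\top Q_ax$, then $u(F)$ is a sum of vectors $Q_{a_1}\cdots Q_{a_{j-1}}w_{a_j}$. The vectors $w_a$ span only $d$ dimensions. But there are about $d^j$ tuples, and for $j$ of order $1/\gamma$ the vectors $u(F)$ form an approximately tight frame of $\mathbb R^r$.

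**Finding the frame.** Arrange the observable cumulants $\kappa(y_F,y_A)$ in a matrix. It contains the rank-$r$ term $\langle u(F),u(A)\rangle$. The remainder is not smaller in Frobenius norm, but it is spread over many more singular directions. The top $r$ singular vectors therefore give the frame up to a rotation.

**Reading off Hermite coefficients.** Inside a cumulant, the sum $\sum_Fu(F)\,y_F$ behaves like a multiple of $x$. With $m$ disjoint groups of outputs we can thus estimate $\kappa(f_a,x,\dots,x)$, which is the $m$-th Hermite coefficient of $f_a$. No seed is ever estimated.

**An analysis that does not expand the network.** Each squared error in this procedure is a signed sum of tensor networks built from cumulants. The main observation is that the expectation of a connected network reduces to joint cumulants of *all* the kernel values on its edges (Lemma 6.3). Only the fluctuations of the kernel on constantly many seeds then matter. Hidden layers of width $n$ change these by a relative amount $O(r/n)$, whatever the activation. The leading term is a count of trees (Lemma 6.4), and it cancels in every squared error.

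**Roadmap.** Section 4 discusses earlier work and Section 5 collects facts about cumulants. Section 6 analyzes the algorithm under an assumption on the kernel, which Section 7 verifies. Section 8 deduces the learning theorems. Appendix A proves the lower bound.

## 4 Related Work

**Learning generators.** The closest work is [CLLZ22]. Generators without hidden layers are treated in [WDS19, LLDD20], and deep generators with sparse structure in [ABGM14, AL23]. Ahuja et al. [AMWB23] identify the seed of a polynomial map whose coefficient matrix has full column rank. Assaad [Ass26] shows that a polynomial is determined up to rotation by its joint moments at correlated Gaussian inputs, which independent samples do not provide. Worst-case hardness for ReLU generators appears in [CLLM22, CLL22].

**Random networks.** Daniely, Srebro and Vardi [DSV23] learn random networks to any fixed accuracy from *labeled* data by low-degree approximation. Theorem 1.1 is a counterpart with hidden inputs. The limiting kernel comes from [Nea96, DFS16], and Gaussian process latent variable models from [Law05]. Our layer-by-layer induction in Section 7 follows Hanin's bound on the cumulants of wide networks [Han24]. We also let the inputs be random.

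**Methods of moments.** Grouping observations into richer views is a standard idea [AMR09, AHK12, BCMV14]. Those views are conditionally independent given a discrete variable, so their moment matrices have exactly low rank. Ours do not. Spectral algorithms built from tensor networks appear in [MW19], and supervised learning through Hermite coefficient tensors in [JSA15].

## 5 Preliminaries

Constants in $O(\cdot)$ may depend on the depth, activations, bias scales, limiting kernel, $\gamma$, and the orders of the tensors involved. They never depend on $r$, $d$ or the widths. Matrix and tensor norms are Frobenius norms. Running times are in the real arithmetic model, with eigendecomposition allowed.

### 5.1 Cumulants

For a partition $\pi$ of a finite set $S$, let $\mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$. The joint cumulant is
$$\kappa(X_s:s\in S)=\sum_\pi\mu(\pi)\prod_{B\in\pi}\mathbb E\prod_{s\in B}X_s.\tag{1}$$
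We write $\kappa_x$ when only the seed is averaged.

Every square-integrable $h$ has a Hermite expansion
$$h=\sum_m\frac{\langle T_m,\mathrm{He}_m(x)\rangle}{m!},\qquad \mathbb Eh^2=\sum_m\frac{\|T_m\|^2}{m!},\qquad T_m=\kappa_x(h,\underbrace{x,\dots,x}_m).$$
The last identity follows by expanding $\mathbb E[he^{\langle t,x\rangle}]/\mathbb E e^{\langle t,x\rangle}$ in $t$.

**Fact 5.1.**

(a) *The sum of $\mu(\pi)$ over all coarsenings of a partition $\nu$ is $1$ if $\nu$ has one block, and $0$ otherwise.*

(b) *If $S=S_1\sqcup S_2$ with both parts nonempty, the sum of $\mu(\pi)$ over all $\pi$ with prescribed restrictions to $S_1$ and $S_2$ is $0$.*

*Proof.* The number of maps $S\to[t]$ whose level sets are $\pi$ is $t(t-1)\cdots(t-|\pi|+1)$, and $\mu(\pi)$ is its linear coefficient. In (a) these polynomials add up to $t^{|\nu|}$. In (b) they add up to a product of two falling factorials, which is divisible by $t^2$. ∎

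We use two classical identities.

- **Cumulants of products** [LS59]. The joint cumulant of several products is a sum over those partitions of all their factors that connect the products to one another. Each partition contributes the product of the cumulants of its blocks.
- **Total cumulance** [Bri69]. For a $\sigma$-field $\mathcal A$, we have $\kappa(X_s:s\in S)=\sum_\pi\kappa\big(\kappa(X_s:s\in B\mid\mathcal A):B\in\pi\big)$.

### 5.2 Functions of a Sample Mean

A *hypertree* on a set $E$ is a family of subsets of size at least two, called hyperedges, whose incidence graph with $E$ is a tree. The next lemma is classical (see [JM62]).

**Lemma 5.2.** *Let $\bar Y$ be the mean of $n$ independent copies of a random vector $Y$ with finite moments. Let $(\phi_e)_{e\in E}$ be tame at $\mathbb EY$. For every integer $S\ge|E|$,*
$$\kappa\big(\phi_e(\bar Y):e\in E\big)=\sum_{i\ge|E|-1}c_in^{-i}+O(n^{-S}).$$
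*The sum is finite, and each $c_i$ is a universal polynomial in the cumulants of $Y$ and the derivatives of the $\phi_e$ at $\mathbb EY$. The remainder depends only on the tameness bounds and finitely many moments. Moreover,*
$$c_{|E|-1}=\sum_H\sum_\alpha\ \prod_{e\in E}\Big(\prod_{C\ni e}\partial_{\alpha(e,C)}\Big)\phi_e(\mathbb EY)\ \prod_{C\in H}\kappa\big(Y_{\alpha(e,C)}:e\in C\big),$$
*where $H$ ranges over hypertrees on $E$, and $\alpha$ assigns a coordinate of $Y$ to each incidence $e\in C$.*

*Proof.* Replace each $\phi_e$ by its Taylor polynomial of degree $2S-1$. This changes $\phi_e(\bar Y)$ by $O(n^{-S})$ in every $L^p$. Now apply the formula for cumulants of products to the centered coordinates of $\bar Y$. Blocks of size one vanish, and a block of size $s\ge2$ gives $n^{1-s}$ times a cumulant of $Y$. A connecting partition has $\sum(s-1)\ge|E|-1$, with equality exactly when its blocks form a hypertree. In that case, the orderings of the factors belonging to each $e$ cancel the Taylor factorial. ∎

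## 6 Learning from Cumulants

Let $x_1,x_2,\dots$ be independent seeds, independent of $\Phi$. Write $\rho_{uv}=\langle x_u,x_v\rangle/r$ and $K_{uv}=K(x_u,x_v)$.

**Assumption 6.1.** There are $\eta\in[1/r,1]$ and a fixed function $k$, tame at $(1,1,0)$, such that the following hold with $\beta_m=\partial_3^mk(1,1,0)/m!$.

1. *(Scale)* Each moment of $K_{11}$ is $O(1)$, all $\beta_m\ge0$, and $\mathbb EK_{11}=\sum_m\beta_m+O(\eta)$.
2. *(Nonlinearity)* $\beta_1>0$, and $\beta_{m_0}>0$ for some $m_0\ge2$.
3. *(Small cumulants)* Take any $s$ variables, each either a monomial in the $\rho_{uv}$ or an entry $K_{uv}$ with $u\ne v$. Their joint cumulant, over the seeds and $\Phi$, changes by $O(\eta r^{1-s})$ when each $K_{uv}$ is replaced by $k(\rho_{uu},\rho_{vv},\rho_{uv})$.

The matrix $\rho$ is a mean of $r$ independent terms. So by Lemma 5.2, each cumulant in Part 3 is $O(r^{1-s})$.

**Theorem 6.2.** *Fix $\gamma\in(0,1]$ and $D\ge1$. Suppose Assumption 6.1 holds, $d\ge r^\gamma$, and $r$ is large. Algorithm 1 uses $r^{O(D/\gamma)}$ samples and time $d\cdot r^{O(D/\gamma)}$, and its output satisfies*
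$$\mathbb E\operatorname{dist}(f,\hat f)^2\le\sum_{m>D}\beta_m+O\big(\eta^{1/2}+r^{-\gamma/4}\big).$$
*The constant in the exponent depends only on $m_0$.*

**Section overview.** Section 6.1 gives the algorithm. Sections 6.2 and 6.3 evaluate networks of cumulants as if there were infinitely many outputs. Section 6.4 shows that $r^\gamma$ outputs behave the same way. Section 6.5 fixes the rotation and completes the proof.

### 6.1 The Algorithm

Let $b=\lceil r^{\gamma/2}\rceil$. Let $j$ be the least integer with $j\ge4/\gamma+2$ and $j\equiv1\pmod{m_0-1}$. Put $N=b^j$ and $\theta=\eta+1/b$, and note that $b^{j/2-1}\ge r$. Define
$$\tau=\sum_{\text{rooted trees on }[j]}\ \prod_{i=1}^j(c_i+1)!\,\beta_{c_i+1},$$
where $c_i$ is the number of children of $i$. Some tree has every $c_i\in\{0,m_0-1\}$, so $\tau>0$.

Reserve $(D+1)j$ disjoint *blocks* of $b$ outputs, and call these outputs *probes*. Divide the blocks into *groups* $0,\dots,D$ of $j$ blocks each. Let $\mathcal F_i$ be the Cartesian product of the blocks in group $i$. For $F\in\mathcal F_i$, let $y_F$ be the list $(\sqrt r f_a(x))_{a\in F}$, whose entries enter a cumulant as separate arguments.

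For $1\le i,m\le D$ and each output $a$ that is not a probe, define
$$M_i[F,A]=\frac{\kappa_x(y_F,y_A)}{\tau N},\qquad C_{a,m}[F_1,\dots,F_m]=\frac{\kappa_x(f_a,y_{F_1},\dots,y_{F_m})}{(\tau N)^{m/2}},$$
where $F,F_i\in\mathcal F_i$ and $A\in\mathcal F_0$. Set
$$P=M_1^\top M_1,\qquad Z_{a,m}=(M_1^\top\otimes\cdots\otimes M_m^\top)\,C_{a,m}.$$

> **Algorithm 1.**
> 1. Compute $\hat P$ and all $\hat Z_{a,m}$ by substituting empirical moments into these formulas.
> 2. Let the columns of $V\in\mathbb R^{N\times r}$ be the top $r$ orthonormal eigenvectors of $\hat P$.
> 3. Set $\hat T_{a,m}=(V^\top)^{\otimes m}\hat Z_{a,m}$. Let $\hat T_{a,0}$ be the sample mean of output $a$.
> 4. Return $\hat f_a=\sum_{m\le D}\langle\hat T_{a,m},\mathrm{He}_m\rangle/m!$. For probes, return $\hat f_a=0$.

The analysis also uses the Hermite coefficients $T_{a,m}$ of $f_a$, and the matrix $U\in\mathbb R^{N\times r}$ with rows $\kappa_x(y_A,x)/\sqrt{\tau N}$ for $A\in\mathcal F_0$.

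### 6.2 Diagrams

A *diagram* $G$ is a multigraph without loops or isolated vertices, in which each edge carries a kernel. An *output edge* carries $K$, and a *seed edge* carries $\rho$. For use in Section 8, an edge may also carry a polynomial in $(\rho_{uu},\rho_{vv},\rho_{uv})$ of bounded degree and coefficients.

Let $E$ be the edge set. At each vertex $w$, choose a partition $\pi_w$ of the incident edges, and give every block its own independent seed. Let $Y_e$ be the kernel of $e$ evaluated at the seeds at its two ends. With $\mu(\pi)=\prod_w\mu(\pi_w)$, define
$$\operatorname{val}(G)=r^{|E|}\sum_\pi\mu(\pi)\,\mathbb E\prod_{e\in E}Y_e .$$

By (1), this is the expected value of a tensor network. Each vertex holds a cumulant $\kappa_x$, with an argument $\sqrt r\,\Phi(x)$ for each output edge and $x$ for each seed edge. Since $\kappa_x(x,x)=I$, subdividing a seed edge does not change the value.

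**Lemma 6.3.** *If $G$ has $c$ components, then $\operatorname{val}(G)=O(r^c)$. If $G$ is connected, then*
$$\operatorname{val}(G)=r^{|E|}\sum_\pi\mu(\pi)\,\kappa(Y_e:e\in E).$$

*Proof.* Expand $\mathbb E\prod_eY_e=\sum_\nu\prod_{B\in\nu}\kappa(Y_e:e\in B)$ over partitions $\nu$ of $E$. The seeds are exchangeable, so the factor for $B$ depends on each $\pi_w$ only through its restriction to $B$.

Suppose $\nu$ separates two edges at a vertex $w$. Then the sum over $\pi_w$ vanishes by Fact 5.1(b). In the remaining terms, every block of $\nu$ is a union of components. By Assumption 6.1, such a term is $r^{|E|}\prod_BO(r^{1-|B|})=O(r^{|\nu|})$. ∎

### 6.3 The Leading Term

A *bundle* is a set of $j$ parallel output edges. A *link* is a bundle or a single seed edge. We need two kinds of diagram.

- A *necklace* is a cycle of at least three links.
- An *$m$-theta*, for $m\ge1$, consists of two vertices joined by one edge, the *spine*, and by $m$ internally disjoint paths of at least two links each.

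Both are 2-connected. In particular, their edges cannot be split into two nonempty sets that share at most one vertex.

**Lemma 6.4.** *A necklace with $p$ bundles has value $r(\tau^p+O(\eta))$. An $m$-theta with $p$ bundles, whose spine is an output edge, has value $r(m!\beta_m\tau^p+O(\eta))$. If the spine carries a polynomial $k'$ instead, then $m!\beta_m$ is replaced by $\partial_3^mk'(1,1,0)$.*

*Proof.* By Lemma 6.3 and Part 3 of the assumption, replacing $K$ by $k$ costs $O(\eta r)$. Each $Y_e$ is then a tame function of three entries of $\rho$. The matrix $\rho$ is the mean of $r$ copies of $\xi\xi^\top$, where $\xi$ is a standard Gaussian vector indexed by the seeds.

Apply Lemma 5.2, and expand each cumulant of entries of $\xi\xi^\top$ by the product formula. Up to $O(\eta)$, this writes $\operatorname{val}(G)/r$ as a sum over $\pi$ and over *configurations*. A configuration consists of:

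- a hypertree $H$ on $E$;
- for each incidence $e\in C$, one of the products $\xi_u\xi_u$, $\xi_v\xi_v$, $\xi_u\xi_v$, where $u,v$ are the seeds at the ends of $e$;
- for each $C\in H$, a pairing of the resulting $2|C|$ factors that connects all members of $C$.

The weight of a configuration is a product of partial derivatives at $(1,1,0)$, and does not depend on $\pi$. It is counted when paired factors carry the same seed. Paired factors must therefore sit at a common vertex, and we say that they *join* their two edges there.

By Fact 5.1(a), summing over $\pi$ gives coefficient $1$ if at every vertex the joins connect all incident edges, and $0$ otherwise. We now determine the configurations with coefficient $1$.

*Step 1: every incidence chooses $\xi_u\xi_v$.* Let $e\in C$, and let $S\ne\emptyset$ be the set of edges reached from $e$ through $C$ in the incidence tree. The only joins between $S$ and $E\setminus S$ use the two factors of the incidence $e\in C$. Every vertex shared by $S$ and $E\setminus S$ needs such a join. By 2-connectivity there are at least two shared vertices, so the two factors sit at different ends of $e$.

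It follows that every hyperedge has even degree at every vertex of $G$.

*Step 2: the hyperedges are a basis of the cycle space over $\mathbb F_2$.* Let $G$ have $n_G$ vertices. There are $\sum_C|C|=|E|-1+|H|$ joins. Connecting the edges at every vertex requires at least $2|E|-n_G$ of them. Hence $|H|\ge|E|-n_G+1$, which is the dimension of the cycle space.

The incidence graph of any nonempty subfamily of $H$ is a forest whose leaves are edges of $G$. These leaves survive in the sum of the subfamily. So the hyperedges are independent, and form a basis.

*Step 3: the hyperedges of size two form a spanning tree on each bundle.* By Step 2, a pair of parallel edges is the sum of a subfamily of $H$. The incidence forest of this subfamily has only two leaves, so it is a path of hyperedges of size two. Conversely, a hyperedge of size two has even degrees, so its edges are parallel.

*Step 4: the other hyperedges.* By the count in Step 2, one hyperedge remains for a necklace, and $m$ remain for an $m$-theta. The incidence graph has no cycle. So each remaining hyperedge contains at most one edge of each link, and no two of them meet the same two links.

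In a necklace, evenness forces the remaining hyperedge to take one edge from every link. In a theta, each remaining hyperedge meets some path, and by evenness it meets all links of that path. No two hyperedges can meet the same path. Hence each meets exactly one path, and by evenness also contains the spine.

Conversely, consider any hypertree of this form. Each hyperedge is a cycle of $G$, so its pairing is unique, and the joins connect the edges at every vertex.

It remains to add the weights. A bundle carries a spanning tree, rooted at its edge in the long hyperedge. An edge with $c_i$ children lies in $c_i+1$ hyperedges and contributes $(c_i+1)!\beta_{c_i+1}$. So each bundle contributes $\tau$. Each seed edge lies in one hyperedge and contributes $1$. The spine lies in $m$ hyperedges and contributes the $m$-th derivative of its kernel. ∎

### 6.4 Averaging over Few Outputs

Let $G$ be a necklace or a theta. Assign a group to each bundle, with one block for each of its edges. Require that bundles meeting at a vertex receive different groups.

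Label every bundle edge by an output in its block and every seed edge by a coordinate of $x$. Label the spine by a fixed output $a$ that is not a probe. Multiply the resulting cumulants $\kappa_x$ over the vertices, with every output scaled by $\sqrt r$. Let $W(G)$ be this product, averaged over the bundle labels and summed over the coordinates.

**Lemma 6.5.** $\mathbb EW(G)=\operatorname{val}(G)+O(r/b)$.

*Proof.* Expand the cumulants by (1) using independent seeds. Condition on the seeds and $\Phi$, and apply Isserlis' theorem to the outputs. This gives a sum of values of diagrams $G'$, obtained by pairing anew the ends of the edges assigned to each block. No vertex sees a block twice, so $G'$ has no loops.

The coefficient of $G'$ is the probability that uniformly random labels agree along all of its pairs. The original pairing has coefficient $1$. Any other pairing breaks $s\ge2$ edges. The old and new pairs arrange these edges in cycles, each containing at least two of them. So the coefficient is at most $b^{-s/2}$.

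At most $t=\lfloor s/j\rfloor$ bundles lose all their edges, so $G'$ has at most $1+t$ components. By Lemma 6.3, it contributes $O(b^{-s/2}r^{1+t})$. If $t=0$, this is $O(r/b)$. If $t\ge1$, it is $O\big(r\,(rb^{-j/2})^t\big)=O(r/b)$. ∎

**Corollary 6.6.** *For $1\le m\le D$ and $a$ not a probe, write $T=T_{a,m}$ and $Z=Z_{a,m}$. Then*
$$\mathbb E\|U^\top U-I\|^2=O(\theta r),\qquad \mathbb E\|P-UU^\top\|^2=O(\theta r),\tag{2}$$
$$\mathbb E\|Z-U^{\otimes m}T\|^2=O(\theta),\qquad \mathbb E\|(U^\top U)^{\otimes m}T-T\|^2=O(\theta).\tag{3}$$
*Also $\mathbb E\|T\|^2=m!\beta_m+O(\theta)$.*

*Proof.* Denote a bundle by the number of its group and a seed edge by $\mathsf s$. The following traces equal $W(G)/\tau^p$ for necklaces $G$.

| Quantity | Links |
|---|---|
| $\operatorname{Tr}U^\top U$ | $0,\mathsf s,\mathsf s$ |
| $\operatorname{Tr}(U^\top U)^2$ | $0,\mathsf s,0,\mathsf s$ |
| $\operatorname{Tr}U^\top PU$ | $0,1,0,\mathsf s$ |
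| $\operatorname{Tr}P^2$ | $0,1,0,1$ |

By Lemmas 6.4 and 6.5, each has expectation $r+O(\theta r)$. Expanding the squares gives (2).

The following inner products equal $W(G)/(r\tau^p)$ for $m$-thetas $G$.

| Quantity | Links of path $i$ |
|---|---|
| $\langle Z,Z\rangle$ | $i,0,i$ |
| $\langle Z,U^{\otimes m}T\rangle$ | $i,0,\mathsf s$ |
| $\langle U^{\otimes m}T,U^{\otimes m}T\rangle$ | $\mathsf s,0,\mathsf s$ |
| $\langle (U^\top U)^{\otimes m}T,(U^\top U)^{\otimes m}T\rangle$ | $\mathsf s,0,\mathsf s,0,\mathsf s$ |
| $\langle T,T\rangle$ | $\mathsf s,\mathsf s$ |

Each has expectation $m!\beta_m+O(\theta)$, which gives the remaining claims. ∎

### 6.5 Rounding and Proof of Theorem 6.2

**Sampling error.** Each entry of $P$ and $Z_{a,m}$ is a polynomial of bounded degree in moments of the outputs. Its coefficients have total size $r^{O(Dj)}$, and each tensor has $r^{O(Dj)}$ entries.

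By Part 1 of the assumption, these moments are $O(1)$ in every $L^p$. By the Marcinkiewicz–Zygmund inequality, applied conditionally on $f$, their estimates from $n$ samples have error $O(n^{-1/2})$ in every $L^p$. So for $n=r^{O(Dj)}$, the bounds (2) and (3) also hold for $\hat P$ and $\hat Z_{a,m}$. The running time is $d\cdot r^{O(Dj)}$, and $j=O(1/\gamma)$.

**Choosing the rotation.** Write $U=QS$, where $Q$ has orthonormal columns and $S=(U^\top U)^{1/2}$. Since $\|UU^\top-QQ^\top\|=\|S^2-I\|$, the bounds (2) give $\mathbb E\|\hat P-QQ^\top\|^2=O(\theta r)$. The matrix $VV^\top$ is a rank-$r$ projector nearest to $\hat P$, so
$$\mathbb E\|VV^\top-QQ^\top\|^2=O(\theta r).$$

Let $O$ be the orthogonal polar factor of $V^\top Q$, and put $\Delta=V^\top Q-O$. If $\lambda_i\in[0,1]$ are the singular values of $V^\top Q$, then
$$\|\Delta^\top\Delta\|^2=\sum_i(1-\lambda_i)^4\le2\sum_i(1-\lambda_i^2)=\|VV^\top-QQ^\top\|^2.\tag{4}$$
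Both $O$ and $\Delta$ depend only on the probes and the sampled seeds.

**The coefficients.** Fix $a$ not a probe and $1\le m\le D$. Let $T_{(1)}$ be the $r\times r^{m-1}$ flattening of $T=T_{a,m}$. The matrices $V^\top$, $V^\top Q$ and $O$ are contractions, and $T$ is symmetric. Telescoping gives
$$\|\hat T_{a,m}-O^{\otimes m}T\|\le\|\hat Z_{a,m}-U^{\otimes m}T\|+\|S^{\otimes m}T-T\|+m\|\Delta T_{(1)}\|.$$

The first term has second moment $O(\theta)$ by (3). So does the second, because $|s-1|\le|s^2-1|$ for every eigenvalue $s\ge0$ of $S^{\otimes m}$.

For the third, let $R=\mathbb E[T_{(1)}T_{(1)}^\top\mid\Phi]$. Then $r^2\,\mathbb E\|R\|^2$ is the value of a connected diagram with four vertices and two output edges. By Lemma 6.3, $\mathbb E\|R\|^2=O(1/r)$. Since $g_a$ is independent of $(\Phi,\Delta)$, Cauchy–Schwarz and (4) give
$$\mathbb E\|\Delta T_{(1)}\|^2=\mathbb E\operatorname{Tr}(\Delta^\top\Delta R)\le\big(O(\theta r)\cdot O(1/r)\big)^{1/2}.$$
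Therefore
$$\mathbb E\|\hat T_{a,m}-O^{\otimes m}T_{a,m}\|^2=O(\theta^{1/2}).\tag{5}$$
The sample mean satisfies the same bound for $m=0$.

**Truncation.** We have $\mathbb ET_{a,0}^2=\mathbb EK_{12}=\beta_0+O(\eta)$. By Parseval's identity and Corollary 6.6, the part of $f_a$ of degree above $D$ has expected squared norm
$$\mathbb EK_{11}-\sum_{m\le D}\frac{\mathbb E\|T_{a,m}\|^2}{m!}=\sum_{m>D}\beta_m+O(\theta).$$
With (5), this gives $\mathbb E(f_a(x)-\hat f_a(Ox))^2\le\sum_{m>D}\beta_m+O(\theta^{1/2})$. The probes are an $O(1/b)$ fraction of the outputs, and each contributes $O(1)$. This proves Theorem 6.2. ∎

## 7 Random Networks Satisfy the Assumption

A Gaussian process generator satisfies Assumption 6.1 with $\eta=1/r$. Part 1 follows from Lemma 5.2, and the other parts hold by definition. We turn to finite networks.

**Lemma 7.1.** *A random network satisfies Assumption 6.1 with $\eta=\max(1/r,\ r/\min_ln_l)$.*

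*Proof.* Fix a constant number of seeds, and let $G^l$ be the Gram matrix of their images under $\Phi^l$. Thus $G^0=\rho$. Given $G^0,\dots,G^{l-1}$, the matrix $G^l$ is the mean of $n_l$ independent copies of
$$\sigma_l(z)\sigma_l(z)^\top,\qquad z\sim\mathcal N\big(0,\ G^{l-1}+s_l^2\mathbf 1\mathbf 1^\top\big).$$
Every moment of this random matrix is a polynomially bounded function of $G^{l-1}$. It is smooth wherever $G^{l-1}$ is positive definite, since derivatives can be placed on the Gaussian density. Let $\Gamma_l(G^{l-1})$ be its mean.

Put $\bar G^0=I$ and $\bar G^l=\Gamma_l(\bar G^{l-1})$. Each $\bar G^l$ is positive definite, because nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent. Since $n_l\ge r$, induction gives $G^l-\bar G^l=O(r^{-1/2})$ in every $L^p$. Hence $G^l$ leaves a fixed neighborhood of $\bar G^l$ with probability $O(r^{-S})$ for every $S$.

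**Part 3.** We claim that for any functions $\phi_1,\dots,\phi_s$ tame at $(I,\bar G^l)$,
$$\kappa\big(\phi_e(G^0,G^l):e\le s\big)=\kappa\big(\phi_e(G^0,\Gamma_l\circ\cdots\circ\Gamma_1(G^0)):e\le s\big)+O(\eta r^{1-s}).\tag{6}$$
By Lemma 5.2, the claim also makes both sides $O(r^{1-s})$. It is trivial for $l=0$, so assume it for $l-1$.

Apply Lemma 5.2 conditionally on $G^0,\dots,G^{l-1}$. Its remainder is uniform when $(G^0,G^{l-1})$ lies in a small neighborhood of $(I,\bar G^{l-1})$. Outside that neighborhood, use polynomial growth and the tail bound above. For each nonempty $B\subseteq[s]$, the conditional cumulant of $(\phi_e)_{e\in B}$ then equals
$$n_l^{1-|B|}\,\psi_B(G^0,G^{l-1}),$$
up to an error that is $O(r^{-s})$ in every $L^p$. The functions $\psi_B$ are tame uniformly in $n_l$. For singletons we may take $\psi_{\{e\}}=\phi_e(G^0,\Gamma_l(G^{l-1}))+n_l^{-1}\psi'_e$, with $\psi'_e$ tame.

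Now apply total cumulance. By the induction hypothesis, a partition with $t<s$ blocks contributes $n_l^{t-s}\,O(r^{1-t})=O(\eta r^{1-s})$. In the partition into singletons, the terms containing some $\psi'_e$ contribute $O(n_l^{-1}r^{1-s})$. Applying the induction hypothesis to the remaining term proves (6).

For $u\ne v$, the $(u,v)$ entry of $\Gamma_L\circ\cdots\circ\Gamma_1(\rho)$ is a function $k(\rho_{uu},\rho_{vv},\rho_{uv})$, tame at $(1,1,0)$. So (6) with $l=L$ gives Part 3.

**Parts 1 and 2.** By Mehler's formula, $k(1,1,\rho)=k_L(\rho)$, where $k_0(\rho)=\rho$ and
$$k_l(\rho)=\sum_{i\ge0}c_{l,i}^2\left(\frac{k_{l-1}(\rho)+s_l^2}{v_l}\right)^i,\qquad v_l=k_{l-1}(1)+s_l^2.\tag{7}$$
Here $c_{l,i}$ are the orthonormal Hermite coefficients of $t\mapsto\sigma_l(\sqrt{v_l}\,t)$. Thus all $\beta_m\ge0$, and $\sum_m\beta_m=k_L(1)=\bar G^L_{11}$. Part 1 now follows from (6) and Lemma 5.2 with $s=1$.

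If $s_l>0$, then any nonzero $c_{l,i}$ with $i\ge1$ makes the coefficient of $k_{l-1}(\rho)$ in the expansion of (7) positive. If $\sigma_l$ is monotone and nonconstant, then $c_{l,1}\neq0$, with the same effect. So every positive Taylor coefficient of $k_{l-1}$ remains positive in $k_l$. In particular $\beta_1>0$. A non-affine activation has $c_{l,i}\ne0$ for some $i\ge2$, and then $\beta_i>0$. ∎

## 8 Putting Everything Together

**Theorem 8.1.** *Fix the depth, activations and bias scales in Definition 2.2, or the kernel in Definition 2.3. Fix $\gamma\in(0,1]$ and $\varepsilon>0$, and choose $D\ge1$ with $\sum_{m>D}\beta_m\le\varepsilon^2/200$. There is a constant $C$ such that the following holds whenever $r\ge C$, $d\ge r^\gamma$, and all hidden widths are at least $Cr$.*

*With $r^{O(D/\gamma)}$ samples and time $d\cdot r^{O(D/\gamma)}$, Algorithm 1 achieves $\operatorname{dist}(f,\hat f)\le\varepsilon$ with probability at least $0.99$ over $f$ and the samples.*

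*For Lipschitz activations one may take $D=O(\varepsilon^{-2})$. If $f$ is a polynomial map of degree $D$, the error is $O(\eta^{1/4}+r^{-\gamma/8})$ with the same probability.*

*Proof.* Combine Theorem 6.2, Section 7 and Markov's inequality. For Lipschitz activations $\sum_iic_{l,i}^2<\infty$. By (7), this gives $\sum_mm\beta_m<\infty$, so the tail beyond $D$ is $O(1/D)$. For a polynomial map of degree $D$ the tail is zero. ∎

**Theorem 8.2.** *Let $h_1,\dots,h_{d'}$ be arbitrary fixed polynomials of degree at most $\omega$, all of whose homogeneous parts have $L^2$ norm at most $1$. Let $f$ be an unknown random network or Gaussian process generator with at least $r^\gamma$ outputs.*

*From $r^{O(\omega/\gamma)}$ samples of $(f(x),h(x))$, in time $d'\cdot r^{O(\omega/\gamma)}$, one can compute $\hat h$ with*
$$\mathbb E\operatorname{dist}(h,\hat h)^2=O\big(\eta^{1/2}+r^{-\gamma/4}\big).$$

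*Proof.* Run Algorithm 1 with $D=\omega$, taking the probes from $f$ and the other outputs from $h$.

Rotating $f$ and $h$ together changes neither the distribution of the samples nor the distance. The law of $f$ is rotation invariant. So we may replace $h$ by $h\circ\Omega$, where $\Omega$ is a Haar orthogonal matrix independent of $f$.

The estimate $\hat h_a$ is linear in $h_a$, and the rotation $O$ of Section 6.5 does not depend on $h$. It therefore suffices to prove (5) for a homogeneous $h_a$ of degree $l\le\omega$ and norm at most $1$. By the addition theorem for spherical harmonics,
$$\mathbb E_\Omega\,h_a(\Omega x_u)h_a(\Omega x_v)=(\rho_{uu}\rho_{vv})^{l/2}\sum_{i\le l,\ i\equiv l\ (2)}c_i\,P_i\!\left(\frac{\rho_{uv}}{\sqrt{\rho_{uu}\rho_{vv}}}\right).$$
Here $c_i\ge0$, $\sum_ic_i\le1$, and $P_i$ is the Gegenbauer polynomial with $P_i(1)=1$. The coefficients of $P_i$ are bounded in $r$. So the right side is a polynomial $k'$ of bounded degree and coefficients.

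The expressions in (3) are quadratic in $h_a$. Averaging over $\Omega$ turns them into the same thetas as before, with $k'$ on the spine. Lemma 6.5 holds with the same proof, and by Lemma 6.4 the leading terms still cancel. So (3) holds.

In Section 6.5, the matrix $R=\mathbb E_\Omega T_{(1)}T_{(1)}^\top$ is now $\|T\|^2I/r$, so again $\|R\|^2=O(1/r)$. The moments of $h_a$ are bounded by hypercontractivity. Thus (5) holds, and there is no truncation error. ∎

## References

- [ABGM14] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML 2014.
- [AHK12] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT 2012.
-[AL23] Z. Allen-Zhu, Y. Li. Forward super-resolution: how can GANs learn hierarchical generative models for real-world distributions. ICLR 2023.
- [AMR09] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
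- [AMWB23] K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio. Interventional causal representation learning. ICML 2023.
- [Ass26] O. J. Assaad. Correlated Gaussian moments determine polynomials up to orthogonal equivalence. arXiv:2608.14475.
- [BCMV14] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC 2014.
- [Bri69] D. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.*, 1969.
- [CLL22] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. NeurIPS 2022.
- [CLLM22] S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. ICLR 2022.
- [CLLZ22] S. Chen, J. Li, Y. Li, A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209.
- [DFS16] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS 2016.
- [DSV23] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.
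- [Han24] B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. *JMLR*, 2024.
- [HP99] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- [JM62] G. S. James, A. J. Mayne. Cumulants of functions of random variables. *Sankhyā A*, 1962.
- [JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv, 2015.
- [Law05] N. Lawrence. Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *JMLR*, 2005.
- [LLDD20] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML 2020.
- [LS59] V. Leonov, A. Shiryaev. On a method of calculation of semi-invariants. *Theory Probab. Appl.*, 1959.
- [MW19] A. Moitra, A. Wein. Spectral methods from tensor networks. STOC 2019.
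- [Nea96] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- [WDS19] S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. NeurIPS 2019.

## A Information-Theoretic Lower Bound

Consider the generator
$$f_a(x)=\tfrac1{\sqrt2}\big(\langle w_a,u\rangle+u^\top G_au\big),\qquad u=x/\|x\|,$$
where $w_a$ and $G_a$ have independent standard Gaussian entries. Its kernel is $K=(c+c^2)/2$ with $c=\langle u,u'\rangle$, so it satisfies Definition 2.3.

**Theorem A.1.** *Fix $\gamma\in(0,1/4]$ and let $\log r\le d\le r^\gamma$. Any algorithm that takes at most $r^{1/(20\gamma)}$ samples from this generator achieves $\operatorname{dist}(f,\hat f)\le1/10$ with probability $o(1)$.*

*Proof.* We show that the samples distinguish only $e^{O(r\log r)}$ classes of generators, while a fixed estimate succeeds with probability $e^{-\Omega(dr^2)}$.

**The density is nearly a low-degree polynomial.** Let $\chi_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^d$, and let $p_\alpha=\mathbb E_x\chi_\alpha(f(x))$. Given two seeds, the outputs at those seeds are standard Gaussian vectors with correlation $K$. Hence $\mathbb Ep_\alpha^2=\mathbb EK^{|\alpha|}$.

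Set $S=\lfloor1/\gamma\rfloor$. Using $|K|\le|c|$ and Taylor's theorem for $(1-t)^{-d}$,
$$\mathbb E\sum_{|\alpha|>S}p_\alpha^2\le\mathbb E\Big[(d|c|)^{S+1}(1-|c|)^{-d-S-1}\Big].$$
The density of $c$ is $O(\sqrt r)(1-c^2)^{(r-3)/2}$. For large $r$, its product with $(1-|c|)^{-d-S-1}$ is at most $O(\sqrt r)\,e^{\sqrt r|c|-rc^2/4}$. So the right side is
$$O\big((d/\sqrt r)^{S+1}\big)=O\big(r^{-1/(4\gamma)}\big).$$

Thus $\sum_\alpha p_\alpha\chi_\alpha$ almost surely converges in Gaussian $L^2$. It is the density of $f(x)$ relative to $\mathcal N(0,I_d)$, because the two measures have equal moments and finite exponential moments.

**There are few classes.** There are $O(d^S)=O(r)$ indices with $|\alpha|\le S$. Put $\delta=r^{-1/(10\gamma)}$. By Markov's inequality, with probability $1-o(1)$ the coefficients with $|\alpha|\le S$ have norm at most $r$, and the others have norm at most $\delta$.

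A $\delta$-net therefore divides these generators into $e^{O(r\log r)}$ classes, each of diameter $O(\delta)$ in total variation. The number of samples is $o(1/\delta)$. So drawing them from a fixed representative of the class of $f$ changes the success probability by $o(1)$. The success probability is thus at most
$$o(1)+e^{O(r\log r)}\sup_{\hat f}\Pr_f\big[\operatorname{dist}(f,\hat f)\le1/10\big].$$

**A fixed estimate fails.** Let $\Pi$ project each output onto the degree-two spherical harmonics in $u$. Then $\Pi f$ is an isotropic Gaussian vector of dimension $\Theta(dr^2)$, with $\mathbb E\|\Pi f\|^2=(1-1/r)d/2$.

If $\|\Pi\hat f\|>2\sqrt d$, success requires $\|\Pi f\|\ge\sqrt d$, which has probability $e^{-\Omega(dr^2)}$. Otherwise, an operator-norm net of $O(r)$ covers the orbit of $\Pi\hat f$ by $e^{O(r^2)}$ balls of radius $\sqrt d/10$. Success puts $\Pi f$ in one of the concentric balls of radius $\sqrt d/5$. By Anderson's inequality and the chi-squared lower tail, each of these has probability $e^{-\Omega(dr^2)}$. Since $d\to\infty$, the total is $o(1)$. ∎
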